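# MARKOVIAN DECISION PROCESSES WITH AN UNKNOWN PARAMETER IN A FINITE SET

Claude

*Autonomous unpublished manuscript*

## – ATTAINABLE EXPONENTS OF THE MISTAKE PROBABILITY –

## 1. Introduction

Kurano [1] studied a finite Markovian decision process (MDP) whose transition law depends on an unknown parameter with $M$ possible values. Under an identifiability condition he proved the average optimality of the policy $\pi_{a_0}^*$, which starts with an action $a_0$ and then treats the maximum likelihood estimate as the truth. His proof rests on a bound $\mathrm{const}\cdot\lambda^t$ for the probability of a wrong estimate at time $t$. We ask for the best $\lambda$. How fast can a policy make the probability of a non-optimal action at time $t$ decay, and does $\pi_{a_0}^*$ reach that rate?

Mandl [2] extended Kurano's theorem to infinite parameter sets, and Borkar and Varaiya [3] described what happens without identifiability. Agrawal, Teneketzis and Anantharam [4] found the coefficient of $\log T$ in the least total loss, but this coefficient is zero in Kurano's setting. Exponential or bounded-loss guarantees are known for Thompson sampling [5] and for greedy policies in bandit and partial monitoring models [6], [7]. These works do not determine the best exponent. Best exponents are known when the decisions do not affect the observations [8], [9], [10]. For controlled observations followed by one terminal decision, Nitinawarat, Atia and Veeravalli [11] gave upper and lower bounds. In our problem every action is both an experiment and a decision that may be wrong.

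In this paper we determine all attainable vectors of positive exponents, one exponent for each parameter value, and construct a policy for each vector. We assume irreducibility, a common support of the transition laws, and that two parameter values have equal or disjoint sets of optimal rules. The last assumption holds whenever optimal rules are unique. If they are also distinct, the criterion has a closed form.

The maximum likelihood policy can be far from the best even under Kurano's conditions. With two states, two actions and two parameter values, its $\lambda$ can be arbitrarily close to 1 while the best $\lambda$ is arbitrarily close to 0. Moreover, an action that is optimal for no parameter value can multiply the best common exponent by nearly $M$. When optimal rules are unique, no larger factor is possible.

The construction adapts Blackwell's projection strategy [12] to a non-convex cone. The convex hulls that define the cone were suggested by Hopf's formula [13]. The converse combines Hölder's inequality, as used in Lemma 3 of [1], with the multiplicative optimality inequality of risk-sensitive control [14].

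## 2. Definitions and Notations on Mistake Exponents

Let $S$ be a set of $N$ states, $A$ a set of $K$ actions, and $\Theta=\{1,\dots,M\}$. The transition law is $q_\theta(s'|s,a)$ and the return is $r(s,a)$. The state and action at time $t$ are $X_t$ and $\Delta_t$. A policy $R$ may randomize and may use the whole history. A *rule* is a map $f:S\to A$. We write $F$ for the set of rules and $Q_\theta(f)$ for the transition matrix of $f$. Two conditions are imposed on the transition laws.

(A) Every $Q_\theta(f)$ is irreducible.

(B) The set of triples $(s,a,s')$ with $q_\theta(s'|s,a)>0$ does not depend on $\theta$.

**Lemma 1** ([15], Chapter 8). Under (A), the equation

$$g(\theta)+v_\theta(s)=\max_{a}\Big\{r(s,a)+\sum_{s'}q_\theta(s'|s,a)v_\theta(s')\Big\},\qquad s\in S,$$

has a solution. The number $g(\theta)$ is the optimal average return, and $v_\theta$ is unique up to an additive constant. A rule is average optimal if and only if it attains the maximum in every state.

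Let $A_\theta(s)$ be the set of maximizing actions and $F_\theta=\prod_s A_\theta(s)$ the set of optimal rules. Our third condition is the following.

(C) Any two of the sets $F_\theta$ are equal or disjoint.

Thus $\Theta$ splits into *classes* $G$, on each of which $F_\theta=F_G$ and $A_\theta(s)=A_G(s)$. We assume that the number $m$ of classes is at least 2, since otherwise there is nothing to learn. Conditions (A), (B) and (C) are in force throughout. Identifiability is not assumed.

A *mistake* at time $t$ is the event $\Delta_t\notin A_\theta(X_t)$. Let $\varepsilon_t(\theta,R,s)$ be its probability under $\theta$ and $R$ when $X_0=s$, and put

$$E_\theta(R)=\liminf_{t\to\infty}\,-\frac1t\log\max_s\varepsilon_t(\theta,R,s).$$

The expected gap between the two sides of the optimality equation at $(X_t,\Delta_t)$ is within constant factors of $\varepsilon_t$. The sum of these gaps differs from the total loss of return by a bounded amount. Hence a policy with positive exponents has bounded total loss and is optimal in the sense of [1].

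A vector $E\in(0,\infty)^M$ is *attainable* if some policy has $E_\theta(R)\ge E_\theta$ for all $\theta$. Let $E^*$ be the supremum of the numbers $\xi$ for which $(\xi,\dots,\xi)$ is attainable, with $E^*=0$ if there are none. The best $\lambda$ is then $\exp(-E^*)$.

Let $\Sigma$ be the simplex of probability vectors on $\Theta$, with vertices $u_1,\dots,u_M$. Topological terms for its subsets are relative to $\Sigma$. For $\alpha\in\Sigma$ put

$$h_\alpha(s'|s,a)=\prod_\theta q_\theta(s'|s,a)^{\alpha_\theta}$$

on the common support, and $h_\alpha=0$ elsewhere. Let $H_f(\alpha)$ be the irreducible matrix with entries $h_\alpha(s'|s,f(s))$, and let $\Lambda_f(\alpha)$ be the logarithm of its Perron root. We write $\mathbf 1$ for a vector of ones.

**Lemma 2** ([16], [17]).

(i) $\Lambda_f$ is continuous and convex on $\Sigma$, and vanishes at the vertices.

(ii) If $y$ is a positive vector and $H_f(\alpha)y\le\rho y$, then $\Lambda_f(\alpha)\le\log\rho$. The same holds with both inequalities reversed.

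(iii) There is a constant $\kappa\ge1$ with $H_f(\alpha)^n\mathbf 1\le\kappa e^{n\Lambda_f(\alpha)}\mathbf 1$ for all $f$, $\alpha$ and $n$.

Convexity is Kingman's theorem [17]. Part (iii) holds because the normalized Perron vector is positive and continuous on the compact set $\Sigma$.

## 3. Construction of the Policies $\pi_E$ and Theorem

Fix $E\in(0,\infty)^M$ and define the open sets

$$B_G=\{\alpha\in\Sigma:\ \Lambda_f(\alpha)+\alpha\cdot E>0\ \text{ for all } f\in F_G\},$$

$$B=\{\alpha\in\Sigma:\ \Lambda_f(\alpha)+\alpha\cdot E>0\ \text{ for all } f\in F\}.$$

Then $B\subset B_G$, and $B$ contains every vertex.

Let $\Gamma_G$ be the smallest convex subset of $\Sigma$ that contains the vertices $u_j$, $j\notin G$, and contains every connected component of $B_G$ that it meets. It exists because these properties hold for $\Sigma$ and are preserved by intersection. One obtains it from those vertices by alternately adding the components that are met and taking the convex hull.

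Next put

$$Z_G=\{z\in\mathbb R^M:\ \alpha\cdot z\le0\ \text{ for all }\alpha\in\Gamma_G\},\qquad Z=\bigcup_G Z_G .$$

Each $Z_G$ is a closed convex cone. It contains every $z\le0$ and is preserved when coordinates are decreased. Its members have $z_j\le0$ for $j\notin G$. In particular, the positive coordinates of a point of $Z$ all belong to one class.

For $x\in\mathbb R^M$ and $k\ge1$ let

$$V_k(x)=\min_{w\in\mathbb R,\ z\in Z}\Big\{w+\frac{|x-w\mathbf 1-z|^2}{2k}\Big\}.\tag{1}$$

The minimum exists. Indeed, some coordinate of $z$ is non-positive, so $w\ge\min_\theta x_\theta-|x-w\mathbf 1-z|$, and the sublevel sets are compact. For a minimizer $(w,z)$ put

$$\alpha=(x-w\mathbf 1-z)/k .$$

Varying $w$ gives $\sum_\theta\alpha_\theta=1$, and decreasing $z_\theta$ gives $\alpha_\theta\ge0$. Hence $\alpha\in\Sigma$.

The policy $\pi_E$ works in blocks $k=1,2,\dots$ of length $b_k=\lceil\sqrt k\,\rceil$. Block $k$ starts at time $t_k$, with $t_1=0$. Let

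$$L_t(\theta)=\prod_{n<t}q_\theta(X_{n+1}|X_n,\Delta_n),\qquad x_t(\theta)=\log L_t(\theta)+tE_\theta .$$

At time $t_k$ the policy solves (1) for $x=x_{t_k}$ and obtains $z$ and $\alpha$. Among the rules that belong to $F_\theta$ for every $\theta$ with $z_\theta>0$, it chooses one that minimizes $\Lambda_f(\alpha)$, and uses it throughout the block. Ties are broken in a fixed way.

A positive coordinate of $z$ marks a parameter value under which the history is too probable to afford a mistake. When there is none, every rule is allowed and the policy is free to experiment.

**Theorem.** Assume (A), (B) and (C). For $E\in(0,\infty)^M$ the following are equivalent.

(i) For every $\delta>0$, some policy has $E_\theta(R)\ge E_\theta-\delta$ for all $\theta$.

(ii) $B\cap\bigcap_G\Gamma_G=\emptyset$.

(iii) There is a constant $c$ such that, for all $\theta$, $s$ and $t\ge1$,

$$\varepsilon_t(\theta,\pi_E,s)\le\exp(-E_\theta t+ct^{2/3}).$$

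In particular, $E$ is attainable if and only if (ii) holds.

**Corollary 1.** Suppose that $F_\theta=\{f_\theta\}$ and that the rules $f_\theta$ are distinct. For $i\ne j$, let $c_{ij}$ be the least $c>0$, if there is one, such that

$$\Lambda_{f_i}(\alpha)+\alpha\cdot E\le0\quad\text{at}\quad\alpha=\frac{cu_i+u_j}{1+c}.$$

Then $E$ is attainable if and only if all the $c_{ij}$ exist and

$$\min_{f\in F}\Lambda_f(\alpha)+\alpha\cdot E\le0\quad\text{for every }\alpha\in\Sigma\text{ such that }\ \alpha_i<\sum_{j\ne i}c_{ij}\alpha_j\ \text{ for all }i .$$

**Corollary 2.** Suppose that $F_\theta=\{f_\theta\}$ for every $\theta$, and put

$$C=\min_{i,j:\,f_i\ne f_j}\ \max_{0\le\beta\le1}\ \{-\Lambda_{f_i}(\beta u_i+(1-\beta)u_j)\}.$$

Then $C/m\le E^*\le C$. If $M=2$ and $C>0$, let $\beta_k$ minimize $\Lambda_{f_k}(\beta,1-\beta)$ for $k=1,2$. Then $E^*=C$ if $\beta_1\le\beta_2$, and otherwise

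$$E^*=\min\Big\{C,\ \min_{\beta_2\le\beta\le\beta_1}\ \max_{f\in F}\{-\Lambda_f(\beta,1-\beta)\}\Big\}.$$

The number $C$ is a Chernoff information that involves only the optimal rules. Adding actions without changing the optimal rules therefore multiplies $E^*$ by at most $m\le M$.

**Remark.** The proof uses the return only through the non-empty sets $A_\theta(s)$, so these may be prescribed freely, subject to (C). Take the state to be the last observation, the action to be an experiment together with a guess, and a mistake to be a wrong guess. For finitely many experiments with strictly positive laws on a finite alphabet, the Theorem then gives the exact exponent region of the testing problem of [11] when a guess is required at every time. There all the sets $B_G$ equal $B$.

## 4. Proof of Theorem

Two lemmas are needed for the converse, and in both we assume (i). For $0<\delta<\min_\theta E_\theta$ define

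$$J_\theta(R,s)=\sum_{t\ge0}e^{(E_\theta-\delta)t}\,\varepsilon_t(\theta,R,s).$$

Let $\mathcal J_\delta(s)$ be the set of those vectors $J(R,s)$ whose coordinates are all finite. By (i) it is not empty. Let $p$ be the least positive transition probability.

Suppose that $J=J(R,s)\in\mathcal J_\delta(s)$ and that $R$ takes the first action $a$ with probability $D(a)$. For a pair $(a,s')$ of positive probability, let $J^{a,s'}$ be the vector of the continuation of $R$. By (B) it belongs to $\mathcal J_\delta(s')$, and

$$J_\theta\ge e^{E_\theta-\delta}\sum_{a,s'}D(a)\,q_\theta(s'|s,a)\,J^{a,s'}_\theta .\tag{2}$$

Sums of this kind run over pairs of positive probability.

**Lemma 3.** Let $J\in\mathcal J_\delta(s)$.

(i) If $i$ and $j$ are in different classes, then $J_j+p^{-nN}J_i\ge np^N$ for every $n\ge1$. In particular, all coordinates of $J$ are positive.

(ii) For every state $s^*$ there is $J'\in\mathcal J_\delta(s^*)$ with $J'\le(K/p)^NJ$.

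**Proof.** Fix $s^*$ and put $S_0=\{s^*\}$. Obtain $S_{l+1}$ from $S_l$ by adding the states from which every action leads into $S_l$ with positive probability. If $S_{l+1}=S_l\ne S$, some rule makes $S\setminus S_l$ closed, contrary to (A). Hence $S_{N-1}=S$. Under any policy, $s^*$ is therefore visited during any $N$ consecutive times with probability at least $p^N$.

For (i), the product sets $F_i$ and $F_j$ are disjoint, so we can choose $s^*$ with $A_i(s^*)\cap A_j(s^*)=\emptyset$. There every action is a mistake for $i$ or for $j$. By (B), the probability of a history with $t$ transitions is at most $p^{-t}$ times as large under $j$ as under $i$. Thus

$$P_j(X_t=s^*)\le\varepsilon_t(j,R,s)+p^{-t}\varepsilon_t(i,R,s).$$

Summing over $t<nN$ proves the inequality. If $J_i$ were zero, $J_j$ would be infinite.

For (ii), repeatedly take the most probable action of $R$ and a transition into an earlier set $S_l$. This gives a history from $s$ to $s^*$ whose probability is at least $(p/K)^N$ under every $\theta$. The continuation of $R$ after this history gives $J'$. ∎

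For a positive vector $J$ write $J^\alpha=\prod_\theta J_\theta^{\alpha_\theta}$. Let $J_{[G]}$ be the vector obtained from $J$ by adding 1 to each coordinate outside $G$, and define

$$W_G(\delta)=\Big\{\alpha\in\Sigma:\ \inf_{J\in\mathcal J_\delta(s)}J_{[G]}^{\alpha}>0\Big\}.$$

By Lemma 3 (ii), this set does not depend on $s$. It is convex and contains $u_j$ for $j\notin G$. It grows as $\delta$ decreases, because the sums $J_\theta(R,s)$ then increase. Hence $W_G=\bigcup_\delta W_G(\delta)$ is convex.

**Lemma 4.** $\Gamma_G\subset W_G$.

**Proof.** It suffices to show that each $\alpha_0\in B_G$ has a neighbourhood $U$ that is contained in $W_G$ or disjoint from it. For then $W_G$ contains every component of $B_G$ that it meets.

Choose $\gamma\in(0,1)$ such that

$$\Lambda_f(\alpha_0)+\alpha_0\cdot E>-4\log(1-\gamma)\qquad\text{for all }f\in F_G.\tag{3}$$

Choose $U$ and $\delta_0$ such that, entrywise,

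$$e^{\alpha\cdot E-\delta}h_\alpha\ge(1-\gamma)e^{\alpha_0\cdot E}h_{\alpha_0}\qquad(\alpha\in U,\ \delta<\delta_0).\tag{4}$$

Suppose that $U$ contains points $\alpha_1\notin W_G$ and $\alpha_2\in W_G$. Fix $\delta<\delta_0$ with $\alpha_2\in W_G(\delta)$. For $\mu>0$ put

$$\Psi(J)=\mu J_{[G]}^{\alpha_1}+J_{[G]}^{\alpha_2},\qquad y(s)=\inf_{J\in\mathcal J_\delta(s)}\Psi(J).$$

Since $\alpha_2\in W_G(\delta)$, we have $0<y(s)<\infty$. Since $\alpha_1\notin W_G(\delta)$, we have $y(s)/\mu\to0$ as $\mu\to\infty$, for each $s$.

By Lemma 3 (i), there is $\eta\in(0,\gamma)$ such that $\min_{i\in G}J_i\le\eta$ implies

$$(1-\gamma)(e^{E_j}+J_j)\le1+J_j\qquad\text{for all }j\notin G.\tag{5}$$

Take $\mu$ so large that $y(s)\le(1-\gamma)\eta\mu$ for all $s$.

Fix $s$ and choose $J\in\mathcal J_\delta(s)$ with $\Psi(J)\le y(s)/(1-\gamma)$. Then $J_{[G]}^{\alpha_1}\le\eta$. The coordinates of $J_{[G]}$ outside $G$ exceed 1, so $J_i\le\eta$ for some $i\in G$. This has two consequences. First, the initial action lies in $A_G(s)$ with probability at least $1-\gamma$. Second, (2) and (5) give, for every $\theta$,

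$$(J_{[G]})_\theta\ge(1-\gamma)e^{E_\theta-\delta}\sum_{a,s'}D(a)\,q_\theta(s'|s,a)\,(J^{a,s'}_{[G]})_\theta .$$

Raise these inequalities to the powers $\alpha_\theta$ and multiply them. Hölder's inequality and (4) yield, for $\alpha=\alpha_1,\alpha_2$,

$$J_{[G]}^\alpha\ge(1-\gamma)^2e^{\alpha_0\cdot E}\sum_{a,s'}D(a)\,h_{\alpha_0}(s'|s,a)\,(J^{a,s'}_{[G]})^\alpha .$$

Add the two inequalities with weights $\mu$ and 1, and keep only the actions in $A_G(s)$. We obtain

$$\frac{y(s)}{1-\gamma}\ge\Psi(J)\ge(1-\gamma)^3e^{\alpha_0\cdot E}\min_{a\in A_G(s)}\sum_{s'}h_{\alpha_0}(s'|s,a)\,y(s').$$

The minimizing actions form a rule $f\in F_G$ with $e^{\alpha_0\cdot E}H_f(\alpha_0)y\le(1-\gamma)^{-4}y$. By Lemma 2 (ii), this contradicts (3). ∎

**Proof of Theorem.** Clearly (iii) implies (i).

*(i) implies (ii).* Let $\alpha\in\bigcap_G\Gamma_G$. By Lemma 4, for all small $\delta$ we have $\alpha\in W_G(\delta)$ for every $G$.

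Put $\eta_0=p^{2N}/2$ and let $J\in\mathcal J_\delta(s)$. By Lemma 3 (i) with $n=1$, there is a class $G$ such that $J_j\ge\eta_0$ for all $j\notin G$. Then $J^\alpha\ge J_{[G]}^\alpha/(1+1/\eta_0)$. It follows that

$$y(s)=\inf_{J\in\mathcal J_\delta(s)}J^\alpha$$

is positive and finite. From (2) and Hölder's inequality,

$$y(s)\ge e^{\alpha\cdot E-\delta}\min_{a\in A}\sum_{s'}h_\alpha(s'|s,a)\,y(s').$$

Lemma 2 (ii) gives $\min_f\Lambda_f(\alpha)+\alpha\cdot E\le\delta$. Letting $\delta\to0$, we get $\alpha\notin B$.

*(ii) implies (iii).* Let $w,z,\alpha,f$ be the objects chosen by $\pi_E$ for block $k$. We first show that

$$\Lambda_f(\alpha)+\alpha\cdot E\le0.\tag{6}$$

If $z\in Z_G$, then $z$ is the projection of $x_{t_k}-w\mathbf 1$ on the convex cone $Z_G$. Hence $\alpha\cdot z=0$ and $\alpha$ lies in the polar cone of $Z_G$. As $\alpha\in\Sigma$, the bipolar theorem places $\alpha$ in the closure of $\Gamma_G$. If in addition $\alpha\in B_G$, then a convex neighbourhood of $\alpha$ lies in $B_G$ and meets $\Gamma_G$, so it is contained in $\Gamma_G$.

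Suppose that $z_i>0$, and let $G$ be the class of $i$. Then $z\in Z_G$, and $f$ is chosen from $F_G$. If $\alpha$ were in $B_G$, the point $(1-\zeta)\alpha+\zeta u_i$ would be in $\Gamma_G$ for small $\zeta>0$. Its inner product with $z$ is $\zeta z_i>0$, which is impossible. So (6) holds.

Suppose instead that $z\le0$. Then $z$ belongs to every $Z_G$, and $f$ is chosen from $F$. If $\alpha$ were in $B$, it would be in every $\Gamma_G$, contrary to (ii). So (6) holds again.

Fix the initial state, and let

$$\Phi_k=\sum\exp V_k(x_{t_k}),$$

the sum being over the histories up to $t_k$ that have positive probability under $\pi_E$. We have $\Phi_1\le1$. The increment $d=x_{t_{k+1}}-x_{t_k}$ satisfies $|d|\le c_0b_k\le2c_0\sqrt k$ for a constant $c_0$. Using the same pair $(w,z)$ in (1),

$$V_{k+1}(x_{t_k}+d)\le w+\frac{|k\alpha+d|^2}{2k}\le V_k(x_{t_k})+\alpha\cdot d+2c_0^2 .$$

The sum of $e^{\alpha\cdot d}$ over all continuations through block $k$ is a coordinate of $e^{b_k\alpha\cdot E}H_f(\alpha)^{b_k}\mathbf 1$. By (6) and Lemma 2 (iii), it is at most $\kappa$. Therefore

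$$\Phi_k\le(\kappa e^{2c_0^2})^{k}.$$

A mistake under $\theta$ in block $k$ requires $f\notin F_\theta$, and hence $z_\theta\le0$. In that case

$$x_{t_k}(\theta)=w+z_\theta+k\alpha_\theta\le V_k(x_{t_k})+k .$$

Since $\pi_E$ is deterministic, a history has probability $L_{t_k}(\theta)=\exp(x_{t_k}(\theta)-E_\theta t_k)$. Thus, for $t$ in block $k$,

$$\varepsilon_t(\theta,\pi_E,s)\le e^{k-E_\theta t_k}\,\Phi_k .$$

Finally, $t_k\ge\frac23(k-1)^{3/2}$ and $t-t_k<b_k$. So $k$ and $t-t_k$ are both $O(t^{2/3})$, and (iii) follows. ∎

**Proof of Corollary 1.** If $c_{ij}$ does not exist, the edge $[u_j,u_i]$ lies in $B_{\{i\}}$, so $u_i\in\Gamma_{\{i\}}$. The vertex $u_i$ also lies in $B$ and in every other $\Gamma_G$. Hence (ii) fails.

Otherwise put $p_{ij}=(c_{ij}u_i+u_j)/(1+c_{ij})$ and

$$T_i=\Big\{\alpha\in\Sigma:\ \alpha_i<\sum_{j\ne i}c_{ij}\alpha_j\Big\}.$$

The section of $\Sigma$ on which equality holds is the convex hull of the points $p_{ij}$, $j\ne i$. By convexity of $\Lambda_{f_i}$ it misses $B_{\{i\}}$. So no component crosses it, and $\Gamma_{\{i\}}\subset T_i$. Conversely, the segments $[u_j,p_{ij})$ lie in $B_{\{i\}}$ and hence in $\Gamma_{\{i\}}$, and their convex hull is $T_i$. Thus $\Gamma_{\{i\}}=T_i$, and the Theorem applies. ∎

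**Proof of Corollary 2.** Take $E=\xi\mathbf 1$. If $\xi>C$, some edge $[u_j,u_i]$ with $i\in G$ and $j\notin G$ lies in $B_G$, and (ii) fails as above.

Let $\xi=C/m>0$. For $i\in G$ and $j\notin G$, the convex function $\beta\mapsto\Lambda_{f_i}(\beta u_i+(1-\beta)u_j)$ vanishes at 0 and 1 and has minimum at most $-C$. Its value at $1/m$ is therefore at most $-C/m$. Every $\alpha$ with $\sum_{i\in G}\alpha_i=1/m$ is a convex combination of such edge points, so it is not in $B_G$. Hence

$$\Gamma_G\subset\Big\{\alpha:\ \sum_{i\in G}\alpha_i<1/m\Big\}.$$

These $m$ sets have no common point, so $\xi\mathbf 1$ is attainable.

Now let $M=2$ and $0<\xi\le C$. The set $I_k=\{\beta:\Lambda_{f_k}(\beta,1-\beta)\le-\xi\}$ is a closed interval containing $\beta_k$. Corollary 1 requires $\min_f\Lambda_f(\beta,1-\beta)\le-\xi$ for $\max I_2<\beta<\min I_1$. If $\beta_1\le\beta_2$, this range is empty. Otherwise it is the part of $[\beta_2,\beta_1]$ not covered by $I_1\cup I_2$, and on $I_1\cup I_2$ the inequality already holds. The formula follows. ∎

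## 5. Comparison with the Maximum Likelihood Policy

In both examples all transition probabilities are positive and the optimal rules are unique. Both satisfy Kurano's identifiability condition, namely that $q_\theta(s'|s,a)\ne q_{\theta'}(s'|s,a)$ for all $s,a,s'$ and $\theta\ne\theta'$.

**Example 1 (switching too often).** Let $S=\Theta=\{1,2\}$, $A=\{a,b\}$, and $\epsilon=1/n$ for an integer $n>16$. The return is 1 in state 1 and 0 in state 2. The probabilities of changing state are:

| | $a$ in state 1 | $a$ in state 2 | $b$ in either state |
|---|---|---|---|
| $\theta=1$ | $1-3\epsilon$ | $1-2\epsilon$ | $1-\epsilon$ |
| $\theta=2$ | $1-2\epsilon$ | $1-3\epsilon$ | $\epsilon$ |

An optimal rule minimizes this probability in state 1 and maximizes it in state 2. Hence $f_1=(a,b)$ and $f_2=(b,a)$. We show that, for either $a_0$, either $\theta$ and any treatment of ties,

$$E_\theta(\pi^*_{a_0})\le-\log(1-3/n),\qquad\text{whereas}\qquad E^*\ge\tfrac18\log n-\tfrac12\log2 .$$

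For $\alpha=(\frac12,\frac12)$ and $y=(1,\epsilon^{1/4})^{\mathsf T}$, the coordinates of $H_{f_1}(\alpha)y$ are at most $\sqrt6\,\epsilon+\epsilon^{1/4}$ and $2\epsilon^{1/2}$. So $H_{f_1}(\alpha)y\le2\epsilon^{1/4}y$. The same holds for $f_2$ with the states exchanged. Thus $C\ge\frac14\log n-\log2$, and Corollary 2 gives the bound on $E^*$.

Put $Y_t=\log(L_t(1)/L_t(2))$ and

$$d=\log\frac{n-2}{n-3},\qquad \sigma=\log\frac32,\qquad \ell=\log(n-1).$$

Then $d<\sigma<\ell$, and neither $\sigma$ nor $\ell$ is an integer multiple of $d$. After time 0, $\pi^*_{a_0}$ uses $f_1$ when $Y>0$ and $f_2$ when $Y<0$. From the initial state 1, the pair $(X,Y)$ can move as follows:

$$a_0=a:\ (1,0)\to(1,\sigma)\to(2,\sigma-d);\qquad a_0=b:\ (1,0)\to(2,\ell).$$

From $(2,Y)$ with $Y>0$ it can move along

$$(2,Y)\to(1,Y+\ell)\to(2,Y+\ell-d)\to(2,Y-d).$$

With positive probability it therefore reaches, without a tie, a point $(2,Y)$ with $-d<Y<0$. From there it can follow the cycle

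$$(2,Y)\to(1,Y+d)\to(2,Y),$$

each step of which has probability at least $1-3\epsilon$ under both parameter values. The action on this cycle is always $a$, which is a mistake at every second step. This proves the bound on $E_\theta(\pi^*_{a_0})$.

Either optimal rule alone would use the informative action $b$ about half of the time. By switching between them at every step, the maximum likelihood policy avoids $b$ altogether.

**Example 2 (an action that is never optimal).** Let $S=A=\{0,1,\dots,M\}$ and let $\epsilon>0$ be small. The return is 1 in state 0 and 0 elsewhere. The transitions do not depend on the present state.

- An action $k\ge1$ leads to state 0 with probability $\frac12$ if $k=\theta$, and with probability $\theta\epsilon$ otherwise. The remaining probability is spread evenly over $1,\dots,M$.
- Action 0 leads to state $\theta$ with probability $1-M\theta\epsilon$, and to each other state with probability $\theta\epsilon$.

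The rule $f_\theta$ always takes action $\theta$, so action 0 is never optimal. We have

$$\Lambda_{f_i}(\beta u_i+(1-\beta)u_j)=-\beta\log2+\log\{(j\epsilon)^{1-\beta}+(1-j\epsilon)^{1-\beta}\}.$$

The last term is non-negative, and for $\beta<1$ it tends to 0 with $\epsilon$. Hence $C\le\log2$, and $C\to\log2$ as $\epsilon\to0$.

First delete action 0, and suppose that $\xi\mathbf 1$ is attainable with $\xi>(\log2)/M$. Then every $c_{ij}$ exceeds $1/(M-1)$, so the barycentre $\bar\alpha$ of $\Sigma$ satisfies the strict inequalities of Corollary 1. Every row sum of every $H_f(\bar\alpha)$ is at least $2^{-1/M}(1-M\epsilon)$. Consequently, every policy that avoids action 0, including $\pi^*_{a_0}$ with $a_0\ne0$, has

$$\min_\theta E_\theta(R)\le\frac{\log2}{M}-\log(1-M\epsilon).$$

Now restore action 0. Fix $0<\xi<\log2$ and $\beta\in(\xi/\log2,1)$. For small $\epsilon$, all the $c_{ij}$ exist and are at most $\beta/(1-\beta)$. Every $\alpha$ that satisfies the strict inequalities of Corollary 1 then has $\max_i\alpha_i<\beta$. For such $\alpha$,

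$$\sum_{s'}h_\alpha(s'|s,0)\le(M+1)(M\epsilon)^{1-\beta},$$

which is less than $e^{-\xi}$ for small $\epsilon$. So $\xi\mathbf 1$ is attainable.

As $\epsilon\to0$, therefore, $E^*\to\log2$ with action 0 and $E^*\to(\log2)/M$ without it. Both bounds of Corollary 2 are sharp. Every use of action 0 is a mistake, so $\pi_E$ takes it at time $t$ only with exponentially small probability. Yet its availability multiplies the best exponent by nearly $M$.
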